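\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence under all convex perturbations characterizes linear-convex control problems for backward stochastic partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the control of a backward stochastic evolution equation with random coefficients in a compactly embedded Gelfand triple, with controls adapted to the given Brownian filtration. The generator is Lipschitz, smooth and affine in the control. The running cost has a Lipschitz gradient and is coercive and convex in the control. For deterministic equations these conditions guarantee an optimal control. We prove that the stochastic problem has an optimal control after every convex quadratic perturbation of the running cost if and only if the state is an affine function of the control and the running cost, increased by a multiple of $\|y(0)\|^2$, is a convex functional. When the generator does not depend on $z$, and under further assumptions on the equation and the weights, it is enough to test linear perturbations at all initial times. For a semilinear backward heat equation the criterion gives an explicit critical horizon.
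\end{abstract}

\section{Introduction}

We ask when an optimal control exists for a backward stochastic partial differential equation (BSPDE) written as the evolution equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
dy(t)&=\big[A(t)y(t)+f(t,y(t),z(t))+D(t)u(t)\big]dt+z(t)\,dW(t),\\
y(T)&=\xi,
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(u)=\E\int_0^T l(t,y(t),z(t),u(t))\,dt+h(y(0)).
\end{equation}
The coefficients $A,f,D,l$ and $\xi$ are random, and the control must be adapted to the filtration of the given Brownian motion $W$. Maximum principles for backward systems in infinite dimensions were obtained in \cite{MS}. Meng, Shen and Shi \cite{MSS} then proved existence for affine $f$ and convex costs, under monotonicity conditions. It is natural to ask whether this linear-convex structure can be removed. For deterministic parabolic equations it can: the state depends compactly on the control, so only convexity in $u$ is needed. We show that in the stochastic case it cannot, once existence is required to survive convex perturbations of the cost.

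One line of earlier work keeps the Brownian filtration and assumes linearity and convexity. Besides \cite{MSS}, it includes \cite{BGM} for finite-dimensional backward equations and \cite{SW} for the linear-quadratic problem with random coefficients. Another line treats nonlinear forward-backward systems by weak convergence \cite{BLRT,BKMT}. There the optimal control lives on a larger filtration, and the backward equation acquires a martingale orthogonal to $W$. These results do not decide whether the enlargement can be avoided.

The closest converse results that we know are deterministic and concern uniqueness or stability. Zolezzi \cite{Z} related the well-posedness of all tracking problems to affine dynamics. Pighin \cite{P} found targets with several minimizers for semilinear equations, and Christof and Hafemeyer \cite{CH} showed that such targets exist for non-affine, weakly continuous control-to-state maps. In their setting minimizers always exist. Necessity of a convexity condition for \emph{existence} under all lower-order perturbations was proved for multiple integrals by Ball and Murat \cite{BM}. Their perturbations are weakly continuous, so they do not charge oscillations. That argument is not available for \eqref{state}, where even $\E\int_0^T\|y\|^2dt$ is in general not weakly continuous in $u$.

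Our main result, Theorem \ref{main}, is an exact criterion. We assume that $f$ is Lipschitz and smooth, that $l$ has a Lipschitz gradient and is coercive and convex in $u$, that $h$ is continuous and bounded below, and that the Gelfand triple is compactly embedded. Then the following are equivalent:
\begin{itemize}
\item an optimal control exists whenever a convex quadratic term, with random coefficients, is added to $l$;
\item the map $u\mapsto(y,z)$ is affine, and $\E\int_0^Tl\,dt+\frac\mu2\|y(0)\|^2$ is convex in $u$ for some $\mu\ge0$.
\end{itemize}
The criterion does not involve $h$. All the functionals are coercive, so the infimum is always finite and it is attainment that fails. Theorem \ref{linear} shows that, for a class of generators independent of $z$, the weights need not be perturbed at all: it is enough to vary the linear terms and the initial time. In particular, for a backward heat equation with distributed control and a non-affine nonlinearity $f(y)$ with bounded first and second derivatives, some quadratic tracking problem with constant weights has no solution.

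The proofs use a short Brownian increment as a coin toss, which splits the state into two branches at bounded cost. Such increments are a known way to imitate randomization (see \cite{Pf}), and splitting is familiar from games with incomplete information \cite{AM}. Simons' inequality \cite{S} shows that, if minimizers always exist, removing a penalty on a very short interval cannot lower the value. A similar link between attainment and monotone convergence is known for risk measures \cite{JST}. These two facts give a convexity inequality at each time, which we propagate backward with a penalty adapted to a test trajectory. For Theorem \ref{linear} we replace the penalty by a recursion in the spirit of extremal aiming \cite{KS}.

Section 2 contains the assumptions and the problem. The two theorems are stated and proved in Section 3. Section 4 gives an explicit example of nonexistence and computes the critical horizon for a Dirichlet problem. Section 5 records the scope of the results.

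\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and let $0<T<\infty$. For a separable Hilbert space $E$, we write $M^2(E)$ for the square-integrable predictable $E$-valued processes on $[0,T]$, and $L^2(\F_t;E)$ for the square-integrable $\F_t$-measurable variables. The letters $c,C$ denote positive constants and $\beta$ denotes a nonnegative $dt\otimes dP$-integrable process. All three may change from line to line.

Let $V\subset H\subset V^*$ be a Gelfand triple of real separable Hilbert spaces, with duality $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_H\le\|\cdot\|_V$. The case $V=H=\mathbb R^n$ is allowed. Let $U_0$ be a nonempty closed convex subset of a separable Hilbert space $U$. The admissible controls are the $U_0$-valued elements of $M^2(U)$, and they form the set $\A$. We put $\X=V\times H\times U$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and use the same norm symbol on $V\times H$. All coefficients are predictable for fixed values of their other arguments. The argument $t$ is often omitted.

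\begin{enumerate}
\item[\bf(A.1)] The embedding $V\subset H$ is compact and $\xi\in L^2(\F_T;H)$. The operators $A(t)\in\mathscr L(V,V^*)$ and $D(t)\in\mathscr L(U,H)$ are uniformly bounded, and $\langle A(t)y,y\rangle+C\|y\|_H^2\ge c\|y\|_V^2$.

\item[\bf(A.2)] The map $f(t,\cdot):V\times H\to H$ is uniformly Lipschitz and has a G\^ateaux derivative $f'$, and $f(\cdot,0,0)\in M^2(H)$. For each $e$ in some dense subspace $V_0$ of $V$ there is a constant $C_e$ with
\[
\big|\big(f(t,a+a')-f(t,a)-f'(t,a)a',\,e\big)_H\big|\le C_e|a'|^2,\qquad a,a'\in V\times H.
\]

\item[\bf(A.3)] The function $l(t,\cdot)$ is differentiable on $\X$, and its gradient $l'$ is Lipschitz with a deterministic constant $L$. Moreover $|l(t,0)|+|l'(t,0)|^2\le\beta(t)$, $l$ is convex in $u$, and $l(t,y,z,u)\ge c\|u\|_U^2-\beta(t)$. The function $h:H\to\mathbb R$ is continuous and bounded below.
\end{enumerate}
We call these conditions {\bf Assumption A}. The form of (A.2) allows pointwise nonlinearities in any space dimension.

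For each $u\in\A$, equation \eqref{state} has a unique solution $(y^u,z^u)\in M^2(V)\times M^2(H)$, and $y^u$ is continuous in $H$, both pathwise and in mean square \cite{HP,Peng,KR}. We write $X^u=(y^u,z^u,u)$. We use two standard consequences of It\^o's formula \cite{KR}. If $dx=(Ax+F_1+F_2)dr+\zeta\,dW$ on $[s,t]$, then
\begin{multline}\label{E1}
\sup_{s\le r\le t}\E\|x(r)\|_H^2+\E\int_s^t\big(\|x\|_V^2+\|\zeta\|_H^2\big)dr\\
\le C\,\E\Big[\|x(t)\|_H^2+\int_s^t\|F_1\|_{V^*}^2dr+(t-s)\int_s^t\|F_2\|_H^2dr\Big].
\end{multline}
If $X_i=(y_i,z_i,u_i)$, $i=1,2$, satisfy the differential equation in \eqref{state} on $[s,t]$, then
\begin{equation}\label{E2}
\sup_{s\le r\le t}\E\|y_1(r)-y_2(r)\|_H^2+\E\int_s^t|X_1-X_2|^2dr
\le C\,\E\Big[\|y_1(t)-y_2(t)\|_H^2+\int_s^t\|u_1-u_2\|_U^2dr\Big].
\end{equation}

\begin{definition}
A \emph{convex perturbation} is a predictable function $\varphi(t,X)$, convex and continuous in $X\in\X$, with $|\varphi(t,X)|\le\beta(t)+C|X|^2$. It is \emph{quadratic} if
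\[
\varphi(t,X)=\tfrac12(S(t)X,X)+(p(t),X),
\]
where $p\in M^2(\X)$ and the operators $S(t)$ on $\X$ are uniformly bounded, self-adjoint and nonnegative.
\end{definition}

\begin{problem}\label{prob}
Given a convex perturbation $\varphi$, minimize $J^\varphi(u)=J(u)+\E\int_0^T\varphi(t,X^u(t))\,dt$ over $\A$.
\end{problem}

The added term is convex and continuous on $M^2(\X)$, so it has a continuous affine minorant. By (A.3) and \eqref{E2}, $J^\varphi$ is therefore bounded below and has bounded sublevel sets.

We shall use the following result, stated here for infima.

\begin{theorem}[Simons' inequality \cite{S}]\label{simons}
Let $(F_n)$ be a uniformly bounded sequence of real functions on a set $\mathcal B$. Suppose that $\sum_nc_nF_n$ attains its infimum on $\mathcal B$ whenever $c_n\ge0$ and $\sum_nc_n=1$. Then
\[
\inf_{\mathcal B}\,\liminf_n F_n\le\sup\Big\{\inf_{\mathcal B}F:\ F\in\operatorname{conv}\{F_n:n\ge1\}\Big\}.
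\]
\end{theorem}

\section{Main Results}

\begin{theorem}\label{main}
Under Assumption A, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] Problem \ref{prob} has an optimal control for every quadratic convex perturbation.
\item[\rm(ii)] Problem \ref{prob} has an optimal control for every convex perturbation.
\item[\rm(iii)] The map $u\mapsto(y^u,z^u)$ is affine on $\A$, and for some $\mu\ge0$ the functional
\[
\widehat J(u)=\E\int_0^Tl(t,X^u)\,dt+\frac\mu2\|y^u(0)\|_H^2
\]
is convex on $\A$.
\end{enumerate}
When these conditions hold, one may take $\mu=L+1$.
\end{theorem}

The second theorem needs the following additional conditions, which we call {\bf Assumption B}.
\begin{enumerate}
\item[\bf(B.1)] $U_0=U$, $f$ does not depend on $z$, and $l=l_0(t,y,u)+\frac\nu2\|z\|_H^2$, where $\nu>0$ and $l_0-c\|u\|_U^2$ is convex in $u$.
\item[\bf(B.2)] For $F\in M^2(H)$, the solution of $dx=(Ax+F)dt+\zeta\,dW$, $x(T)=0$, is continuous from $[0,T]$ to $L^2(\Omega;V)$, and $\sup_t\E\|x(t)\|_V^2\le C\,\E\int_0^T\|F\|_H^2dt$.
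\item[\bf(B.3)] Either $f$ is affine in $y$, or $D(t)$ has dense range for almost all $(t,\omega)$.
\end{enumerate}
Condition (B.2) is automatic in finite dimensions. It also holds for uniformly elliptic second-order Dirichlet operators on bounded $C^2$ domains, with bounded random coefficients and a leading part that is uniformly Lipschitz in space. Indeed, \cite[Theorem 3.1]{DT} gives the estimate together with $(x,\zeta)\in M^2(H^2\cap H^1_0)\times M^2(H^1_0)$. Continuity then follows from \cite{KR} in the triple $(H^2\cap H_0^1,H^1_0,L^2)$.

For $0\le s<T$ and $\eta\ge0$, put
\[
J_{s,\eta}(u)=\E\Big[\int_s^Tl(t,X^u)\,dt+\frac\eta2\|y^u(s)\|_H^2\Big].
\]

\begin{theorem}\label{linear}
Let Assumptions A and B hold, and fix $\eta>\nu$. Then {\rm(i)--(iii)} are equivalent to the following condition.
\begin{enumerate}
\item[\rm(iv)] For all $s\in[0,T)$, $p\in M^2(\X)$ and $p_0\in L^2(\F_s;H)$, the functional
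\[
J_{s,\eta}(u)+\E\int_s^T(p,X^u)\,dt+\E(p_0,y^u(s))_H
\]
attains its infimum on $\A$.
\end{enumerate}
\end{theorem}

We first fix the notation for both proofs. Given a reference control $\bar u\in\A$, let $\bar X=(\bar y,\bar z,\bar u)=X^{\bar u}$ and
\[
\Delta^u=(x^u,\zeta^u,v^u)=X^u-\bar X.
\]
For $\Delta=(x,\zeta,v)\in\X$, set
\[
b(\Delta)=f(\bar y+x,\bar z+\zeta)-f(\bar y,\bar z)+Dv,\qquad
\mathcal N(\Delta)=\langle Ax,x\rangle+(b(\Delta),x)_H+\tfrac12\|\zeta\|_H^2.
\]
Then $dx^u=(Ax^u+b(\Delta^u))dt+\zeta^udW$ and $x^u(T)=0$, so It\^o's formula gives
\begin{equation}\label{ito}
\tfrac12\E\|x^u(r)\|_H^2=-\E\int_r^T\mathcal N(\Delta^u)\,dt.
\end{equation}

A \emph{test process} is a process $\kappa(t)=\chi(t)\gamma e$, where $e\in V_0$, $\chi\in C_c^1(t_1,T)$ for some $t_1\in[0,T)$, and $\gamma$ is a bounded real $\F_{t_1}$-measurable variable. Test processes span a dense subspace of $M^2(H)$. Given $\kappa$, define
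\begin{align*}
\cR_f(\Delta)&=f(\bar y+x,\bar z+\zeta)-f(\bar y,\bar z)-f'(\bar y,\bar z)(x,\zeta),\\
\cR(\Delta)&=l(\bar X+\Delta)-l(\bar X)-(l'(\bar X),\Delta)+(\cR_f(\Delta),\kappa)_H.
\end{align*}
Thus $\cR$ is the Taylor remainder of the Hamiltonian with adjoint variable $\kappa$. For every $\eps>0$ we have
\begin{equation}\label{Rbounds}
|\cR|\le C|\Delta|^2,\qquad
\cR\le\tfrac L2|\Delta|^2+C|\Delta|,\qquad
\cR\ge-\eps\|v\|_U^2-C_\eps|(x,\zeta)|^2.
\end{equation}
The first bound uses the remainder estimate in (A.2), and the second uses the Lipschitz property of $f$. For the third, apply convexity in $u$ at $\bar X+(x,\zeta,0)$ and then the Lipschitz property of $l'$.

It\^o's formula for $(x^u,\kappa)_H$ gives
\[
\E\int_r^T(b(\Delta^u),\kappa)_Hdt=-\E(x^u(r),\kappa(r))_H-\E\int_r^T\big[\langle Ax^u,\kappa\rangle+(x^u,\dot\kappa)_H\big]dt.
\]
Hence there are $\bar p\in M^2(\X)$ and a bounded function $c_0$, both independent of $u$, such that
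\begin{equation}\label{tilt}
\E\int_r^T\cR(\Delta^u)\,dt=\E\int_r^T\big[l(X^u)+(\bar p,X^u)\big]dt-\E(x^u(r),\kappa(r))_H+c_0(r).
\end{equation}
So the nonlinearity of $f$ can be brought into the cost by a perturbation that is linear in the state and control. By (A.3) and \eqref{E2}, it also follows that, uniformly in $r$,
\begin{equation}\label{coer}
\E\int_r^T\cR(\Delta^u)\,dt\ge c\,\E\int_r^T\|v^u\|_U^2dt-C.
\end{equation}

The first lemma describes a coin toss at time $r$.

\begin{lemma}\label{coin}
Let Assumption A hold, and let $r\in[0,T)$ and $u_1,u_2\in\A$. Put $\Gamma_\rho=\{W(r+\rho)>W(r)\}$. Let $u_\rho$ equal $\bar u$ on $[0,r+\rho]$ and $1_{\Gamma_\rho}u_1+1_{\Gamma_\rho^c}u_2$ afterwards. Write $\Delta_i=\Delta^{u_i}$ and $\Delta_\rho=\Delta^{u_\rho}$, and likewise for the components. As $\rho\downarrow0$,
\begin{gather*}
x_\rho(r)\to\tfrac12\big(x_1(r)+x_2(r)\big)\quad\text{in }L^2(\F_r;H),\\
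\E\int_r^{r+\rho}\|x_\rho\|_V^2dt\to0,\qquad
\E\int_r^{r+\rho}\|\zeta_\rho\|_H^2dt\to\tfrac14\E\|x_1(r)-x_2(r)\|_H^2.
\end{gather*}
Moreover, if $R(t,\Delta)$ is predictable, continuous in $\Delta$ and satisfies $|R|\le\beta+C|\Delta|^2$, then
\[
\E\int_{r+\rho}^TR(\Delta_\rho)\,dt\to\frac12\sum_{i=1}^2\E\int_r^TR(\Delta_i)\,dt.
\]
\end{lemma}

\begin{proof}
By uniqueness, $\Delta_\rho=1_{\Gamma_\rho}\Delta_1+1_{\Gamma_\rho^c}\Delta_2$ after time $r+\rho$. For every integrable $\F_T$-measurable $\psi$ we have $\E[1_{\Gamma_\rho}\psi]\to\frac12\E\psi$. Indeed, equality holds for $\rho<\delta$ if $\psi$ depends only on $\F_r$ and the increments of $W$ after $r+\delta$, and such variables, with $\delta>0$ arbitrary, are dense in $L^1$. This proves the last assertion.

Given $\eps>0$, choose $a_i\in L^2(\F_r;V)$ with $\E\|a_i-x_i(r)\|_H^2\le\eps$. On $[r,r+\rho]$ let $M(t)=\E[1_{\Gamma_\rho}a_1+1_{\Gamma_\rho^c}a_2\,|\,\F_t]$, and write $dM=\zeta_MdW$. Then
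\[
M(r)=\tfrac12(a_1+a_2),\qquad \E\int_r^{r+\rho}\|M\|_V^2dt=O(\rho),\qquad
\E\int_r^{r+\rho}\|\zeta_M\|_H^2dt=\tfrac14\E\|a_1-a_2\|_H^2.
\]
Apply \eqref{E1} to $x_\rho-M$, with $F_1=AM$ and $F_2=b(\Delta_\rho)$. By \eqref{E2}, $F_2$ is bounded in $M^2(H)$. Hence the right side of \eqref{E1} has upper limit at most $C\eps$ as $\rho\downarrow0$. Letting $\eps\downarrow0$ gives the other assertions.
\end{proof}

The next lemma is the only place where condition (i) is used.

\begin{lemma}\label{key}
Let Assumption A and {\rm(i)} hold. Fix $\bar u$, $\kappa$ and a quadratic convex perturbation of the form $q(t,\Delta)=\frac12(S(t)\Delta,\Delta)$. Define
\[
I_r(u)=\E\int_r^T(\cR+q)(\Delta^u)\,dt,\qquad
G_r(u)=I_r(u)+\frac{L+1}2\E\|x^u(r)\|_H^2,\qquad m(r)=\inf_{\A}G_r.
\]
Then, for all $r\in(0,T)$ and $w\in\A$,
\begin{equation}\label{keyineq}
\E\|x^w(r)\|_H^2\le4G_r(w)-8m(r).
\end{equation}
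\end{lemma}

\begin{proof}
\emph{Step 1: a penalty before time $r$.} Put $a=\frac12x^w(r)$. Let $\tilde X=(\tilde y,\tilde z,\bar u)$ solve the state equation on $[0,r]$ with $\tilde y(r)=\bar y(r)+a$, and put $N(u)=\E\int_0^r|X^u-\tilde X|^2dt$. By It\^o's formula, the oscillation of $t\mapsto\E\|y^u(t)-\tilde y(t)\|_H^2$ on $[0,r]$ is at most $CN(u)$. Its mean value is at most $N(u)/r$. Hence
\begin{equation}\label{trace}
\sup_{t\le r}\E\|y^u(t)-\tilde y(t)\|_H^2\le(C+r^{-1})N(u).
\end{equation}
Define
\[
\Theta(u)=\E\int_0^r\big[l(X^u)-l(\tilde X)\big]dt+h(y^u(0))-h(\tilde y(0))+\E(x^u(r)-a,\kappa(r))_H.
\]
For each $\eps>0$ there is a constant $C_*$ such that
\begin{equation}\label{pin}
\Theta(u)+C_*N(u)\ge\frac{L+1}2\,\E\big(\|x^u(r)\|_H^2-\|a\|_H^2\big)-\eps,\qquad u\in\A.
\end{equation}
To see this, note that $h(y)-h(\tilde y(0))\ge-\eps/2-C_\eps\|y-\tilde y(0)\|_H^2$, because $h$ is continuous and bounded below. By \eqref{trace}, the other terms of $\Theta$ and the expectation on the right of \eqref{pin} are bounded in modulus by $C(N^{1/2}+N)$. Young's inequality now gives \eqref{pin}.

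\emph{Step 2: removing $q$ on a short interval.} For $0\le\delta<T-r$, let
\[
F_\delta(u)=\Theta(u)+C_*N(u)+\E\int_r^T\cR(\Delta^u)\,dt+\E\int_{r+\delta}^Tq(\Delta^u)\,dt.
\]
By \eqref{pin},
\begin{equation}\label{lower}
\inf_\A F_0\ge m(r)-\frac{L+1}2\E\|a\|_H^2-\eps.
\end{equation}
Take positive $\delta_n\downarrow0$, so that $F_{\delta_n}\uparrow F_0$ pointwise. Let $c_n\ge0$ and $\sum c_n=1$. By \eqref{tilt}, $\sum c_nF_{\delta_n}$ differs by a constant from $J^\varphi$, where
\[
\varphi(t,X)=1_{\{t\le r\}}C_*|X-\tilde X|^2+1_{\{t>r\}}(\bar p,X)+\Big(\sum_nc_n1_{\{t>r+\delta_n\}}\Big)q(X-\bar X).
\]
Up to a term independent of $X$, this is a quadratic convex perturbation. So $\sum c_nF_{\delta_n}$ has a minimizer, by (i).

All these minimizers lie in the bounded set $\mathcal B=\{u\in\A:F_{\delta_1}(u)\le F_0(\bar u)\}$. The functions $F_{\delta_n}$ are uniformly bounded on $\mathcal B$, since $F_{\delta_1}$ is bounded there and $0\le F_{\delta_n}-F_{\delta_1}\le\E\int_0^Tq(\Delta^u)dt$. Theorem \ref{simons} and monotonicity give
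\begin{equation}\label{noloss}
\inf_\A F_0\le\sup_n\,\inf_\A F_{\delta_n}.
\end{equation}

\emph{Step 3: the coin toss.} Fix $\delta>0$ and apply Lemma \ref{coin} with $u_1=w$ and $u_2=\bar u$. Since $x_\rho(r)\to a$, estimate \eqref{E2} on $[0,r]$ gives $N(u_\rho)\to0$ and $\Theta(u_\rho)\to0$. On $[r,r+\rho]$ we have $v_\rho=0$ and $\E\int_r^{r+\rho}|\Delta_\rho|dt=O(\sqrt\rho)$. The second bound in \eqref{Rbounds} therefore gives
\[
\limsup_{\rho\downarrow0}\E\int_r^{r+\rho}\cR(\Delta_\rho)\,dt\le\frac L2\E\|a\|_H^2.
\]
Since $q\ge0$, its integral over $[r+\delta,T]$ is at most its integral over $[r+\rho,T]$ when $\rho<\delta$. Also $(\cR+q)(0)=0$. Hence
\[
\inf_\A F_\delta\le\tfrac12I_r(w)+\tfrac L2\E\|a\|_H^2.
\]
Combine this with \eqref{lower} and \eqref{noloss}, and let $\eps\downarrow0$. We obtain
\[
m(r)\le\tfrac12I_r(w)+\tfrac{2L+1}8\E\|x^w(r)\|_H^2=\tfrac12G_r(w)-\tfrac18\E\|x^w(r)\|_H^2,
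\]
which is \eqref{keyineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i).

\emph{Necessity: {\rm(i)} implies {\rm(iii)}.} Fix $\bar u,w\in\A$, a test process $\kappa$ and $\eps>0$. Put $R_0=\cR-(L+1)\mathcal N$. By \eqref{Rbounds} and Young's inequality, there is $C_\eps\ge\eps$ such that
\[
R_0(\Delta)\ge-q_\eps(\Delta),\qquad q_\eps(\Delta):=\eps\|v\|_U^2+C_\eps|(x,\zeta)|^2\le C_\eps|\Delta|^2.
\]
For $n\ge1$, consider the predictable set $E_n=\{(t,\omega):|\Delta^w|<n\|x^w\|_H\}$. On $E_n$, decompose any $\Delta\in\X$ orthogonally as $\Delta=\lambda\Delta^w+\Delta^\perp$. Then $|\lambda\Delta^w|\le n\|\lambda x^w\|_H\le n(\|x\|_H+|\Delta^\perp|)$, so
\[
|\Delta|^2\le2n^2\|x\|_H^2+(1+2n^2)|\Delta^\perp|^2.
\]
We apply Lemma \ref{key} with
\[
q(\Delta)=
\begin{cases}
C_\eps(1+2n^2)|\Delta^\perp|^2&\text{on }E_n,\\
q_\eps(\Delta)&\text{off }E_n.
\end{cases}
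\]
This penalty vanishes along $\Delta^w$ on $E_n$. With $K=2n^2C_\eps$, it satisfies
\[
(R_0+q)(\Delta)\ge-K\|x\|_H^2\qquad\text{for all }\Delta\in\X.
\]

By \eqref{ito}, $G_r(u)=\E\int_r^T(R_0+q)(\Delta^u)dt$. Thus $r\mapsto G_r(u)$ is absolutely continuous and vanishes at $T$. The function $m$ is upper semicontinuous, nonpositive because $G_r(\bar u)=0$, and bounded by \eqref{coer}. For every $u\in\A$ and almost every $r$, inequality \eqref{keyineq} gives
\[
\frac d{dr}G_r(u)\le K\,\E\|x^u(r)\|_H^2\le4KG_r(u)-8Km(r).
\]
Therefore
\[
G_s(u)\ge8K\int_s^Te^{-4K(r-s)}m(r)\,dr\ge8K\int_s^Tm(r)\,dr,\qquad0\le s\le T.
\]
Take the infimum over $u$ and apply Gronwall's lemma to $-m$. This gives $m\equiv0$. In particular $G_0(w)\ge0$, that is,
\[
\E\int_0^T\cR(\Delta^w)\,dt+\frac{L+1}2\|x^w(0)\|_H^2+\E\int_0^T1_{E_n^c}\,q_\eps(\Delta^w)\,dt\ge0.
\]

As $n\to\infty$, the sets $E_n^c$ decrease to $\{x^w=0\}$. On this set $\zeta^w=0$ almost everywhere. Indeed, for each $e$ in a countable dense subset of $V$, the occupation times formula shows that the quadratic variation of the continuous semimartingale $(x^w,e)_H$ does not charge its zero set. The limit of the last term is thus at most $\eps\,\E\int_0^T\|v^w\|_U^2dt$. Letting $\eps\downarrow0$, we obtain
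\begin{equation}\label{support}
\E\int_0^T\cR(\Delta^w)\,dt+\frac{L+1}2\|x^w(0)\|_H^2\ge0.
\end{equation}

Every real multiple of $\kappa$ is a test process. So \eqref{support} forces $\E\int_0^T(\cR_f(\Delta^w),\kappa)_Hdt=0$, and by density $\cR_f(\Delta^w)=0$. Hence $(x^w,\zeta^w)$ is the unique solution of the linear equation
\begin{equation}\label{lin}
dx=\big[Ax+f'(\bar y,\bar z)(x,\zeta)+F\big]dt+\zeta\,dW,\qquad x(T)=0,
\end{equation}
with $F=D(w-\bar u)$. Thus $w\mapsto(y^w,z^w)$ is affine. With $\kappa=0$ and $\mu=L+1$, inequality \eqref{support} reads
\[
\widehat J(w)\ge\widehat J(\bar u)+\E\int_0^T(l'(\bar X),\Delta^w)\,dt+\mu(\bar y(0),x^w(0))_H.
\]
The right side is affine in $w$, and equality holds at $w=\bar u$. Since $\bar u$ is arbitrary, $\widehat J$ is convex.

\emph{Sufficiency: {\rm(iii)} implies {\rm(ii)}.} We first show that $y^u(0)$ stays in a compact subset of $H$ when $u$ stays in a bounded subset of $\A$. Fix $\bar u$, write $x=x^u$, and put $\phi(r)=r+\E\int_0^r\|x\|_V^2dt$. For $0<r\le T/2$, choose $t\in[r,2r]$ with $r\,\E\|x(t)\|_V^2\le\phi(2r)-\phi(r)$. Let $M(s)=\E[x(t)|\F_s]$. Estimate \eqref{E1} for $x-M$, with $F_1=AM$ and $F_2=b(\Delta^u)$, gives
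\[
\|x(0)-\E x(t)\|_H^2+\E\int_0^t\|x-M\|_V^2ds\le C\big(r\,\E\|x(t)\|_V^2+r\big)\le C\big(\phi(2r)-\phi(r)\big).
\]
The same bound holds for $\E\int_0^t\|M\|_V^2ds$, so $\phi(r)\le C(\phi(2r)-\phi(r))$. Hence $\phi(r)\le\frac C{C+1}\phi(2r)$, and $\phi(r)\to0$ as $r\downarrow0$, uniformly in $u$. Now $x(0)$ lies within $H$-distance $(C\phi(2r))^{1/2}$ of the ball of radius $(\phi(T)/r)^{1/2}$ in $V$. Since $V\subset H$ is compact, the claim follows.

A minimizing sequence $(u_n)$ for $J^\varphi$ is bounded. Along a subsequence, $u_n\rightharpoonup u\in\A$ and $y^{u_n}(0)$ converges in $H$. The map $u\mapsto y^u(0)$ is affine and continuous, so the limit is $y^u(0)$. Write
\[
J^\varphi(u)=\Big[\widehat J(u)+\E\int_0^T\varphi(X^u)dt\Big]+\Big[h(y^u(0))-\frac\mu2\|y^u(0)\|_H^2\Big].
\]
The first bracket is convex and continuous, hence weakly lower semicontinuous. The second converges along the subsequence. So $u$ is optimal.
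\end{proof}

For Theorem \ref{linear} we need two more lemmas. The first identifies an admissible value of $\mu$ when the weight on $z$ is constant. It allows $f$ to depend on $z$.

\begin{lemma}\label{tails}
Let Assumption A hold with $l=l_0(t,y,u)+\frac\nu2\|z\|_H^2$, $\nu>0$. Then {\rm(iii)} holds if and only if $u\mapsto(y^u,z^u)$ is affine and $J_{s,\nu}$ is convex for every $s\in[0,T)$.
\end{lemma}

\begin{proof}
Taking $s=0$ gives one direction. Conversely, assume (iii) and let $u_1,u_2\in\A$. Choose $\bar u=\frac12(u_1+u_2)$, so that $x_2=-x_1$. Let $u_\rho$ be the control of Lemma \ref{coin} at time $s$, and let $u_\rho'$ be obtained by exchanging $u_1$ and $u_2$. Their midpoint is $\bar u$, so $2\widehat J(\bar u)\le\widehat J(u_\rho)+\widehat J(u'_\rho)$. By Lemma \ref{coin} and \eqref{E2}, the initial terms and the costs on $[0,s]$ converge to those of $\bar u$. In the limit,
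\[
\E\int_s^Tl(\bar X)\,dt\le\frac12\sum_{i=1}^2\E\int_s^Tl(X^{u_i})\,dt+\frac\nu2\E\|x_1(s)\|_H^2.
\]
By the parallelogram identity, this is $2J_{s,\nu}(\bar u)\le J_{s,\nu}(u_1)+J_{s,\nu}(u_2)$. A continuous midpoint convex functional is convex.
\end{proof}

\begin{lemma}\label{aim}
Let Assumptions A and B and condition {\rm(iv)} hold. For every $\bar u$ and $\kappa$ there is $g\in M^2(V)$ such that
\begin{equation}\label{gsupport}
\E\int_0^T\big[\cR(\Delta^u)+(g,x^u)_V\big]dt+\frac\nu2\|x^u(0)\|_H^2\ge0,\qquad u\in\A.
\end{equation}
\end{lemma}

\begin{proof}
By (B.1), the function $R=\cR-\nu\mathcal N$ does not depend on $\zeta$. Using the uniform convexity in $u$, we find $K>0$ with
\begin{equation}\label{Rtwo}
-K\|x\|_V^2\le R(\Delta)\le K\big(\|x\|_V^2+\|v\|_U^2\big).
\end{equation}
In this proof, once $g$ is defined on $(t,T]$, we put
\[
G_t(u)=\E\int_t^T\big[R(\Delta^u)+(g,x^u)_V\big]dr,\qquad m(t)=\inf_\A G_t\le0.
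\]
By \eqref{ito}, $G_t(u)=\E\int_t^T[\cR(\Delta^u)+(g,x^u)_V]dr+\frac\nu2\E\|x^u(t)\|_H^2$. If $u=\bar u$ on $[0,t]$ and $G_t(u)\le1$, then \eqref{coer}, \eqref{E2} and (B.2) give
\begin{equation}\label{Vbound}
\sup_{0\le r\le T}\E\|x^u(r)\|_V^2\le C\Big(1+\E\int_t^T\|g\|_V^2dr\Big).
\end{equation}
The restriction $u=\bar u$ on $[0,t]$ does not affect the infimum of $G_t$.

\emph{Step 1: construction of $g$.} Start from $t_0=T$. Given $t_j>0$ and $g$ on $(t_j,T]$, choose $u_j$ equal to $\bar u$ on $[0,t_j]$ with $G_{t_j}(u_j)\le m(t_j)+2^{-j}$. Write $x_j=x^{u_j}$ and set
\[
g=Kx_j\quad\text{on }(t_{j+1},t_j].
\]
However the times $t_j$ are chosen, \eqref{Vbound} and Gronwall's lemma give $\E\|g(t)\|_V^2\le C_1$, with $C_1$ independent of those times. It follows that
\begin{equation}\label{mlip}
|m(s)-m(t)|\le C_2|s-t|
\end{equation}
wherever $m$ is defined, with $C_2>0$ also independent of the times. Indeed, let $s<t$. To bound $m(s)$ from above, use a near-minimizer of $G_t$ equal to $\bar u$ on $[0,t]$. To bound it from below, use a near-minimizer of $G_s$. In both cases apply \eqref{Rtwo} and \eqref{Vbound} on $[s,t]$.

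Now fix $\eps>0$ and choose the times by
\[
\sigma_j=m(t_j)+\eps(1+T-t_j),\qquad t_{j+1}=\max\{0,\ t_j-\sigma_j/(2C_2)\}.
\]
Then $\sigma_0=\eps$, and $\sigma_{j+1}\ge\sigma_j/2>0$ by \eqref{mlip}. We claim that $t_j=0$ for some $j$. Suppose not. Then $t_j\downarrow s\ge0$ and $\sigma_j\to0$. Hence $m(s)=-\eps(1+T-s)$ and
\begin{equation}\label{drop}
m(s)-m(t_j)=-\sigma_j-\eps(t_j-s)<-\eps(t_j-s)\qquad\text{for all }j.
\end{equation}

\emph{Step 2: a minimizer at time $s$.} Let $\mathcal C$ be the closure of $\{(x^u(s),G_s(u)):u\in\A\}$ in $L^2(\F_s;H)\times\mathbb R$. For the controls of Lemma \ref{coin} at time $s$, the interval $[s,s+\rho]$ contributes $o(1)$ to $G_s$, by \eqref{Rtwo}. That lemma therefore shows that $\mathcal C$ contains the midpoint of any two of its points. So $\mathcal C$ is convex and weakly closed.

Put $\mathbb V=L^2(\F_s;V)$ and $\mathcal Y=\{a:(a,m(s))\in\mathcal C\}$. By \eqref{Vbound}, $\mathcal Y$ is a bounded closed convex subset of $\mathbb V$. We have $G_s(u_j)\le m(t_j)+2^{-j}+C(t_j-s)\to m(s)$. Hence $\mathcal Y$ contains every weak cluster point of the sequence $(x_j(s))$, which is bounded in $\mathbb V$. Let $a_*$ be the element of $\mathcal Y$ of least $\mathbb V$-norm. Then
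\begin{equation}\label{proj}
\liminf_{j\to\infty}\E(x_j(s),a_*)_V\ge\E\|a_*\|_V^2.
\end{equation}

By \eqref{tilt}, the functional
\[
G_s(u)+\tfrac12(\eta-\nu)\E\|x^u(s)-a_*\|_H^2
\]
has the form in (iv), up to a constant. Its infimum is $m(s)$, because $a_*\in\mathcal Y$. Since $\eta>\nu$, its minimizer $u_*$ satisfies $G_s(u_*)=m(s)$ and $x_*(s)=a_*$, where $x_*=x^{u_*}$.

\emph{Step 3: the contradiction.} For $s\le t\le t_j$, the equation for $x_j$ and \eqref{Vbound} show that $\E[x_j(t)|\F_s]-x_j(s)$ is $O(t_j-s)$ in $L^2(\F_s;V^*)$. It is also bounded in $\mathbb V$. So it tends weakly to zero in $\mathbb V$ as $j\to\infty$, for any choice of $t\in[s,t_j]$. Together with \eqref{proj}, this gives
\[
\liminf_{t\downarrow s}\E(g(t),a_*)_V\ge K\,\E\|a_*\|_V^2.
\]
By (B.2), $x_*(t)\to a_*$ in $L^2(\Omega;V)$ as $t\downarrow s$. Using \eqref{Rtwo}, we conclude that
\[
m(s)=G_s(u_*)\ge m(t_j)+\int_s^{t_j}\E\big[(g,x_*)_V-K\|x_*\|_V^2\big]dt\ge m(t_j)-o(t_j-s).
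\]
This contradicts \eqref{drop}.

The construction therefore reaches time $0$, where $m(0)>-\eps(1+T)$. The resulting processes $g=g_\eps$ are bounded in $M^2(V)$ uniformly in $\eps$. Any weak cluster point as $\eps\downarrow0$ satisfies \eqref{gsupport}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
If (iii) holds, the functionals in (iv) are convex by Lemma \ref{tails}. They are continuous and coercive in $u|_{[s,T]}$, so they have minimizers.

Assume (iv), and let $g$ be given by Lemma \ref{aim}. Write $x[F]$ for the first component of the solution of \eqref{lin}. It is a continuous linear function of $F\in M^2(H)$ with values in $M^2(V)$. Let $v\in M^2(U)$. By (A.2) and dominated convergence,
\[
\lambda^{-1}\big(f(\bar y+\lambda x[Dv])-f(\bar y)\big)\to f'(\bar y)x[Dv]\quad\text{in }M^2(H)\text{ as }\lambda\to0.
\]
The stability estimate for equations with Lipschitz generator then gives $\lambda^{-1}x^{\bar u+\lambda v}\to x[Dv]$ in $M^2(V)$. Put $u=\bar u+\lambda v$ in \eqref{gsupport}. The terms without $g$ are $O(\lambda^2)$, so
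\[
\E\int_0^T(g,x[Dv])_V\,dt=0.
\]

For any $u$ we have $x^u=x[Dv^u+\cR_f(\Delta^u)]$. By (B.3), either $\cR_f=0$ or the processes $Dv$ are dense in $M^2(H)$. In both cases $\E\int_0^T(g,x^u)_Vdt=0$. Thus \eqref{support} holds for all $\bar u$, $w$ and $\kappa$, with $\nu$ in place of $L+1$. As in the proof of Theorem \ref{main}, this implies (iii).
\end{proof}

\section{Examples}

Our first example shows the mechanism explicitly. Let $V=H=U=\mathbb R$, $U_0=[-1,1]$, $T=3\pi/4$ and $\psi(t)=\sin(t+\pi/4)$. Consider
\[
dy=u\,dt+z\,dW,\quad y(T)=0,\qquad
J(u)=\E\int_0^T\big[z^2+u^2-y^2+(y^2-\psi^2)^2\big]dt+2y(0)^2.
\]
Since $|y(t)|\le T-t$, the integrand can be changed for $|y|>T$ so that Assumption A holds. The data are smooth and deterministic, and the integrand is uniformly convex in $(z,u)$.

Put $k=\dot\psi/\psi$. Then $\dot k+k^2=-1$, $k(0)=1$, and $k<1$ on $(0,T)$. It\^o's formula for $ky^2$ gives
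\[
J(u)=y(0)^2+\E\int_0^T\big[(1-k)z^2+(u-ky)^2+(y^2-\psi^2)^2\big]dt\ge0.
\]
The control $u=\operatorname{sgn}(W(\rho))\,\dot\psi\,1_{(\rho,T]}$ gives $y(0)=0$ and $y=\operatorname{sgn}(W(\rho))\psi$ on $[\rho,T]$. On $[0,\rho]$ we have $|y|\le1$, $\E\int_0^\rho z^2dt\le1$ and $1-k=O(\rho)$. So $J(u)=O(\rho)$ and $\inf J=0$. If $J(u)=0$, then $y(0)=0$, $z=0$ and $\dot y=ky$. This forces $y=0$, which contradicts $y^2=\psi^2$. Hence there is no optimal control: it always pays to toss the coin earlier.

\medskip
The second example is a semilinear variant of the Dirichlet problem in \cite{MSS}. Let $\Lambda\subset\mathbb R^d$ be a bounded smooth domain, $V=H_0^1(\Lambda)$ and $H=U=U_0=L^2(\Lambda)$. Let $A$ be the negative Dirichlet Laplacian, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. For any $\xi\in L^2(\F_T;H)$, consider
\begin{equation}\label{heat}
dy=\big[Ay+f(y,z)+u\big]dt+z\,dW,\qquad y(T)=\xi,
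\end{equation}
\begin{equation}\label{heatcost}
J(u)=\E\int_0^T\!\!\int_\Lambda\Big[\Psi(y)+\frac\nu2z^2+\frac12u^2\Big]dx\,dt+h(y(0)).
\end{equation}
Here $\nu>0$, and $f\in C^2(\mathbb R^2)$ acts pointwise and has bounded first and second derivatives. The function $\Psi\in C^2(\mathbb R)$ is bounded below and has bounded second derivative, and $h$ is continuous and bounded below. Assumption A holds with $V_0=C_c^\infty(\Lambda)$. Put $\theta=-\inf\Psi''$.

\begin{theorem}\label{horizon}
Problem \eqref{heat}--\eqref{heatcost} has an optimal control for every convex perturbation, or equivalently for every quadratic one, if and only if $f(y,z)=a_0+a_1y+a_2z$ for some constants $a_0,a_1,a_2$ and $T\le T^*:=\inf_jT_j$, where
\[
T_j=\int_{-\nu}^\infty\frac{dp}{\max\{Q_j(p),0\}},\qquad
Q_j(p)=p^2-2(\lambda_j+a_1)p+\theta+\frac{a_2^2p^2}{\nu+p},
\]
with the convention $1/0=\infty$.
\end{theorem}

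\begin{proof}
We determine when condition (iii) holds.

\emph{The states are dense in $M^2(H)\times M^2(H)$.} Let $M$ be a real square-integrable martingale with $dM=\zeta_MdW$. Let $\chi\in C^1[0,T]$ with $\chi(T)=0$, and let $e\in C_c^\infty(\Lambda)$. Adding $(\chi Me,\chi\zeta_Me)$ to a state gives another state, because the control can absorb the change of drift. These pairs include $(\kappa,0)$ for every test process $\kappa$, and their second components span a dense subspace of $M^2(H)$. This proves density.

If the state map is affine, comparison of drifts shows that $f$ preserves midpoints of states. By density and continuity, it preserves midpoints of constant functions, so $f$ is affine. The converse is clear. From now on let $f=a_0+a_1y+a_2z$.

\emph{Reduction to scalar forms.} For a direction $v$ with state difference $(x,\zeta)$, put
\begin{equation}\label{form}
\mathcal Q_s(v)=\E\int_s^T\big(\|v\|_H^2+\nu\|\zeta\|_H^2-\theta\|x\|_H^2\big)dt+\nu\,\E\|x(s)\|_H^2.
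\end{equation}
If $\mathcal Q_s\ge0$, then $J_{s,\nu}$ is convex, since $\Psi(y)+\theta y^2/2$ is convex. Conversely, the second derivative of $J_{s,\nu}$ at $\bar u$ in direction $v$ is \eqref{form} with $\Psi''(\bar y)$ in place of $-\theta$. By density, we can let $\bar y$ converge in measure to a constant at which $\Psi''$ is arbitrarily close to $-\theta$. Hence convexity of $J_{s,\nu}$ implies $\mathcal Q_s\ge0$. By Lemma \ref{tails}, condition (iii) is thus equivalent to $\mathcal Q_s\ge0$ for all $s$.

In the eigenbasis of $A$, the form $\mathcal Q_s$ splits into scalar forms with dynamics
\[
dx=\big[(\lambda_j+a_1)x+a_2\zeta+v\big]dt+\zeta\,dW,\qquad x(T)=0.
\]
Let $P$ solve $\dot P=Q_j(P)$ with $P(T-)=+\infty$. Then $P(t)=(T-t)^{-1}+O(1)$ near $T$, and $P$ exists and exceeds $-\nu$ on $(T-T_j,T)$. Since $\E x(t)^2\le C(T-t)\E\int_t^Tv^2dr$, we have $P(t)\E x(t)^2\to0$ as $t\uparrow T$. For $s>T-T_j$, It\^o's formula for $Px^2$ gives
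\begin{multline}\label{square}
\E\int_s^T(v^2+\nu\zeta^2-\theta x^2)\,dt\\
=P(s)\,\E x(s)^2+\E\int_s^T\Big[(v+Px)^2+(\nu+P)\Big(\zeta+\frac{a_2Px}{\nu+P}\Big)^2\Big]dt.
\end{multline}
If $T\le T_j$, the $j$th form is therefore nonnegative for all $s>0$, and for $s=0$ by continuity.

Suppose that $T>T_j$. Replace $\nu$ by $\nu'>\nu$ in $Q_j$, and call the resulting function $\tilde Q$. As $\nu'\downarrow\nu$, $\tilde Q$ increases to $Q_j$ on $[-\nu,\infty)$, with the value $+\infty$ allowed at $-\nu$. Since $T_j<\infty$, this limit is strictly positive. By compactness and quadratic growth, $\tilde Q(p)\ge c(1+p^2)$ on $[-\nu,\infty)$ for all $\nu'$ close to $\nu$. By dominated convergence we can thus fix $\nu'$ with $\int_{-\nu}^\infty dp/\tilde Q<T$. The solution of $\dot{\tilde P}=\tilde Q(\tilde P)$, $\tilde P(T-)=+\infty$, then satisfies $-\nu'<\tilde P(s)<-\nu$ at some $s>0$.

Solve the scalar equation forward from $x(s)=1$ with
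\[
v=-\tilde Px,\qquad \zeta=-a_2\tilde Px/(\nu'+\tilde P).
\]
Since $\tilde P(t)=(T-t)^{-1}+O(1)$, we get $\E x(t)^2\le C(T-t)^2$. So $v$ is square-integrable and $x(T)=0$. Identity \eqref{square} with $\nu'$ and $\tilde P$ shows that the $j$th form is at most $\tilde P(s)+\nu<0$. Hence (iii) fails, and Theorem \ref{main} completes the proof.
\end{proof}

For $f=0$, the formula gives $T^*=\infty$ if $\theta\le\lambda_1^2$. Otherwise
\[
T^*=\frac1{\sqrt{\theta-\lambda_1^2}}\Big(\frac\pi2+\arctan\frac{\lambda_1+\nu}{\sqrt{\theta-\lambda_1^2}}\Big).
\]

Finally, let $f=f(y)$ in \eqref{heat} be non-affine, for instance $f(y)=\sin y$. Take $l(X)=\frac12|X|^2$, so that $\nu=1$, and take $\eta=2$. Assumptions A and B hold, while (iii) fails. By Theorem \ref{linear}, there are $s\in[0,T)$ and targets $(y_d,z_d,u_d)\in M^2(\X)$ and $y_0\in L^2(\F_s;H)$ for which
\[
\E\Big[\int_s^T\big(\|y-y_d\|_V^2+\|z-z_d\|_H^2+\|u-u_d\|_H^2\big)dt+2\|y(s)-y_0\|_H^2\Big]
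\]
has no minimizer. This holds for every terminal value $\xi$ and every $T>0$, however small.

\section{Conclusion}

Under Assumption A, a controlled BSPDE has Brownian-adapted optimal controls for all convex perturbations exactly when it is linear-convex in the sense of condition (iii). Any existence theorem in this class whose hypotheses are preserved by adding convex quadratic running costs is therefore confined to linear-convex problems.

An individual nonlinear or nonconvex problem may still have an optimal control; the theorems say that some perturbation of it does not. The perturbation in Theorem \ref{main} may have random weights and cross terms. Theorem \ref{linear} avoids these, but it varies the initial time and requires Assumption B and $\eta>\nu$. We do not know whether linear perturbations suffice when the generator depends on $z$.

\end{document}
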